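# Inpatient Overflow Management with a Scale-Free Policy Improvement Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem Definition:** Proximal policy optimization (PPO) is used to decide which waiting patients to place in non-primary wards. Its guarantee, Proposition 1 of Sun, Dai, and Shi (2024), measures a policy update by the likelihood ratio of system-level actions. This ratio degenerates as wards grow and does not exist for distinct deterministic rules. **Methodology/Results:** We measure an update by the number $\Delta$ of patients whom the two policies place differently. For wards with order $n$ beds, square-root safety capacity and similar daily profiles, the PPO surrogate predicts the change in long-run average cost to within $K\Delta^2/\sqrt n$. This holds for every pair of stationary policies, with all epochs updated at once, and $K$ depends on neither $n$ nor the policies. The order is attained. It can be a factor of order $n$ below any bound based on divergences between the action distributions. **Managerial Implications:** Trust regions should be set per patient, where their radius need not shrink as wards grow. A limit on the system-level ratio confines each update of a batched policy to a gain of order $n^{1/4}$, even when order $\sqrt n$ is available.

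## 1. Introduction

When a ward is full, its patients can wait or be placed in another ward. Each placement affects congestion for days, and the number of joint placements grows combinatorially. Sun, Dai, and Shi (2024), hereafter SDS, address this by routing patients one at a time and training the routing probabilities with PPO.

Their Proposition 1 splits the cost change of an update into a surrogate term and a remainder. These are respectively of first and second order in $\|r-1\|_\infty=\sup_s\sum_f|r(f|s)-1|$, where $r$ is the ratio of the new to the old probability of a joint action. The result assumes a drift condition and a closeness condition. It covers an update at one epoch of the day, and its constants depend on the system and the current policy.

The ratio is a poor measure in a large hospital, because a small change in each patient's routing probability makes the two joint actions almost mutually singular. We show that this does not affect the accuracy of the surrogate. What matters is the number of patients moved, compared with the random fluctuation of arrivals.

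### 1.1 Paper Overview and Contribution

1. **A guarantee without ratios.** Theorem 1 bounds the remainder by $K\Delta^2/\sqrt n$, where $\Delta$ is a transport distance between decisions. It covers deterministic policies and simultaneous updates at all epochs. The distance may be averaged over the states visited by the current policy.

2. **No conditions on the policies.** Theorem 2 verifies the hypotheses for every policy, uniformly in $n$, under square-root safety capacity and similar daily profiles.

3. **A scale-free trust region.** If per-patient log-probabilities change by at most $\delta$, the remainder is at most $K\delta^2\sqrt n$ (Corollary 1). An update that respects a system-level ratio limit gains only $O(n^{1/4})$ (Corollary 2).

4. **Sharpness.** A two-pool system attains the bound for every integer $\Delta$ from $1$ to $\sqrt n$, and it separates the two trust regions (Theorem 3).

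## 2. Literature Review

### 2.1 Policy Improvement Bounds

Surrogate bounds originate with Kakade and Langford (2002) and Schulman et al. (2015). Zhang and Ross (2021) and Dai and Gluzman (2021) give finite-state average-reward versions, based on total variation between policies.

The closest results are those of SDS and of Dai and Gluzman (2022), who treat unbounded costs through weighted norms of the change in the transition matrix. We use their decomposition and the classical perturbation identity behind it (Kartashov 1996). Wang, Zhang, and Ying (2026) obtain policy-uniform second-order estimates for guarded scheduling policies, again through total variation. None of these papers gives estimates uniform in the number of servers.

Transport distances and integral probability metrics appear in discounted policy optimization (Pirotta et al. 2015, Saleh et al. 2022, Gupta and Mahajan 2026). In particular, Saleh et al. treat deterministic policies under Lipschitz conditions. Our policies may be arbitrarily discontinuous in the state, since the regularity comes from the arrivals.

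### 2.2 Inpatient Flow and Many-server Queues

The model is due to Dai and Shi (2019), and Dai and Shi (2017) analyze a single many-server ward. Atomic actions were introduced by Feng et al. (2021). Dai, Wu, and Zhang (2025) show that they lose no optimality in a class of processing networks.

Our scaling is that of Halfin and Whitt (1981). Stability estimates uniform over work-conserving policies are known in that regime for continuous-time multiclass queues (Gamarnik and Stolyar 2012, Arapostathis et al. 2021). Theorem 2 is an analogue for the periodic overflow model. Its last step uses the exponential drift argument of Hajek (1982). We also use a standard comparison of means through Hellinger distance; see, for example, Wang, Kallus, and Sun (2024).

## 3. Model Formulation

### 3.1 Parallel-server System

There are $J$ patient classes and $J$ wards. Ward $j$ has $N_j$ beds and admits class $j$ whenever a bed is free. A day has decision epochs $h=0,\dots,m-1$, with $h=0$ at midnight. Class-$j$ arrivals between epochs $h$ and $h+1$ are Poisson with mean $\lambda_j^h$, and $\Lambda_j=\sum_h\lambda_j^h$.

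Each patient occupying ward $j$ just before the midnight decision is marked for discharge with probability $\mu_j$. Marks are observed from the next epoch on. A marked patient leaves between epochs $h$ and $h+1$ with probability $F_j^{h+1}-F_j^h$, where $0=F_j^0\le\dots\le F_j^m=1$. All these draws are independent.

### 3.2 MDP Model

**State.** The state is $s=(x,y,h)$. Here $x_j$ counts the patients in ward $j$ or waiting for it, and $y_j$ counts the marked patients still present. Let $\mathcal S^h$ be the set of states at epoch $h$, so that $y=0$ on $\mathcal S^0$. The queue lengths are $q_j=(x_j-N_j)\vee0$. We write $|\cdot|$ for the $\ell_1$ norm.

**Action.** An action $f=(f_{ij})_{i\ne j}$ moves $f_{ij}$ waiting class-$i$ patients to idle beds of ward $j$, along permitted routes. If $x^+$ is the resulting count, the next count is
$$x'=x^++\mathbf a-\mathbf d. \tag{1}$$
The arrival vector $\mathbf a$ is independent of the discharge variables $(\mathbf d,y')$. The law of the latter depends on $s$ but not on $f$.

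**Cost.** With nonnegative unit costs,
$$g(s,f)=\sum_jC_j\big((x_j^+-N_j)\vee0\big)+\sum_{i\ne j}B_{ij}f_{ij}.$$

**Policy and objective.** Policies are stationary and may be randomized. Write $Pu(s,f)=\sum_{s'}p(s'|s,f)u(s')$. A policy $\pi$ has transition matrix $P_\pi$, expected cost $g_\pi$, stationary law $\nu_\pi$ and average cost per epoch $\gamma_\pi=\nu_\pi(g_\pi)$. Its relative value function solves $v_\pi=g_\pi-\gamma_\pi+P_\pi v_\pi$. Appendix A constructs these objects under our assumptions.

Let $\pi_\eta$ be the current policy and $\pi_\theta$ the new one. With the advantage $A_\eta=g-\gamma_\eta+Pv_\eta-v_\eta$, define
$$\mathcal N_1=\mathbb E_{s\sim\nu_\eta,\,f\sim\pi_\theta(\cdot|s)}A_\eta(s,f),\qquad \mathcal N_2=\gamma_\theta-\gamma_\eta-\mathcal N_1 .$$
When $r=\pi_\theta/\pi_\eta$ exists, $\mathcal N_1$ is the unclipped PPO objective. The clipped objective is
$$\mathcal L(\theta)=\mathbb E_{s\sim\nu_\eta,\,f\sim\pi_\eta(\cdot|s)}\max\{rA_\eta,\ \mathrm{clip}(r,1-\epsilon,1+\epsilon)A_\eta\}.$$

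**Batched atomic policies.** These are the policies implemented by SDS. Waiting patients are processed in an order fixed by $s$. A class-$i$ patient draws from a distribution $\kappa(\cdot|s,i)$ that is positive on waiting and on each permitted ward. The draw is repeated if the chosen ward is full.

## 4. PPO in the Many-server Periodic Setting

### 4.1 The Key Challenge

Suppose that about $\sqrt n$ patients are waiting. Changing each routing probability by $\delta$ moves about $\delta\sqrt n$ of them. The joint action fluctuates by only $n^{1/4}$, so the two action distributions separate once $\delta\gg n^{-1/4}$. Arrivals fluctuate by $\sqrt n$, so the next-state distributions should stay close until $\delta$ is of order one.

To turn this observation into a statement about long-run cost, we need the system to forget its initial state at a rate independent of $n$. This must hold even if the policy reacts sharply to small changes in the state.

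### 4.2 Average Cost Gap

For $k=1,2$, let
$$d_k(s)=\min\big(\mathbb E|f-f'|^k\big)^{1/k},$$
where the minimum is over couplings of $f\sim\pi_\eta(\cdot|s)$ and $f'\sim\pi_\theta(\cdot|s)$. We first state a drift assumption that records the scale $n$.

**Assumption 1.** There are $n\ge1$, $L\ge1$, $b\in(0,1)$, a function $V\ge1$, a vector $\bar x$ and numbers $\bar g_h$ such that the following hold.

1. For all indices, $n/L\le\lambda_j^h\le Ln$ and $C_j,B_{ij}\le L$.
2. For all $s\in\mathcal S^h$ and all feasible $f$,
$$PV^6(s,f)\le LV(s)^6,\qquad |g(s,f)-\bar g_h|\le L\sqrt n\,V(s).$$
Also, $|x-\bar x|\le L\sqrt n\,V(s)$ on $\mathcal S^0$.
3. The policy $\pi=\pi_\eta$ satisfies
$$P_\pi^mV^3\le bV^3+L\quad\text{on }\mathcal S^0. \tag{2}$$

The size of an update is $\Delta=\min\{\Delta_1,\Delta_2\}$, where
$$\Delta_1=\sup_s\frac{d_1(s)}{V(s)},\qquad \Delta_2=\big(\nu_\eta(Vd_2^2)\big)^{1/2}.$$

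**Theorem 1.** *Under Assumption 1, there is a constant $K$ depending only on $J,m,b,L$ with the following property. If $\pi_\theta$ satisfies (2), or if $\sup_sd_1(s)\le\sqrt n/K$, then $\pi_\theta$ has a unique stationary law and*
$$|\mathcal N_1|\le K\Delta,\qquad |\mathcal N_2|\le\frac{K\Delta^2}{\sqrt n}. \tag{3}$$

One can bound $\Delta$ without knowing $V$. The proof gives $\nu_\eta(V^3)\le K$, so Hölder's inequality yields $\Delta\le K(\mathbb E|f-f'|^3)^{1/3}$ for $s\sim\nu_\eta$ and any coupling of the decisions. This expectation involves only states generated by the current policy.

We next remove the conditions on the policies. Let
$$\phi_j^h=\frac1{\Lambda_j}\sum_{i<h}\lambda_j^i-F_j^h,\qquad h=0,\dots,m,$$
which measures how far arrivals run ahead of discharges at epoch $h$.

**Assumption 2.** There are $n\ge1$ and $c\in(0,1]$ such that, for all indices,
$$cn\le\lambda_j^h\le\frac nc,\qquad \mu_j\ge c,\qquad C_j,B_{ij}\le\frac1c,$$
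$$c\sqrt n\le N_j\mu_j-\Lambda_j\le\frac{\sqrt n}c,\qquad |\phi_j^h-\phi_1^h|\le\frac1{c\sqrt n}.$$

The last condition holds whenever the wards share their arrival and discharge profiles. The daily swing in the patient count may be of order $n$. The capacity condition matches the five-pool system of SDS, whose wards average 63 beds with 7 spare.

**Theorem 2.** *Under Assumption 2, there is a single function $V$ for which every stationary policy satisfies Assumption 1, with $b$ and $L$ depending only on $J,m,c$. Hence (3) holds for every pair of stationary policies, with $K$ depending only on $J,m,c$.*

**Relation to SDS.** For a single-epoch update, the two daily terms of SDS are $m\mathcal N_1$ and $m\mathcal N_2$. A maximal coupling gives $\Delta\le(\sum_jN_j)\|r-1\|_\infty$, so (3) implies both of their order estimates. Any fixed system with $\lambda_j^h>0$ and $\Lambda_j<N_j\mu_j$ satisfies Assumption 2 for some $c$. For all such systems, their drift and closeness hypotheses can therefore be dropped.

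Assumption 1 does require positive arrival rates and a growth bound for every action. Thus Theorem 1 does not formally contain every instance of their proposition.

### 4.3 Improvement Guarantee for Atomic Updates

In this subsection Assumption 2 holds, and $K$ depends only on $J,m,c$.

**Corollary 1.** *The average costs of any two policies differ by at most $K\sqrt n$. If two batched policies satisfy $e^{-\delta}\le\kappa_\theta/\kappa_\eta\le e^\delta$, then*
$$|\gamma_\theta-\gamma_\eta-\mathcal N_1|\le K\delta^2\sqrt n. \tag{4}$$

Consider any class of batched policies, and accept an update of radius $\delta$ whenever $\mathcal N_1\le-2K\delta^2\sqrt n$. Each accepted update lowers the cost by at least $K\delta^2\sqrt n$. The procedure therefore stops after at most $\delta^{-2}$ updates, whatever the value of $n$. At that point, no policy of the class within radius $\delta$ is better by more than $3K\delta^2\sqrt n$.

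System-level clipping scales differently.

**Corollary 2.** *If $\pi_\eta$ is batched, then $\mathcal L(\theta)\ge-K\epsilon n^{1/4}$ for every new policy. If $\pi_\theta$ is also batched and $r\ge1-\epsilon>0$ everywhere, then*
$$|\gamma_\theta-\gamma_\eta|\le\frac{Kn^{1/4}}{1-\epsilon}.$$

## 5. Case Study: A Two-pool System

Take $J=2$, $m=1$, $\mu_j=1$, $\Lambda_j=n$ and $N_j=N=n+\sqrt n$, where $n$ is a perfect square. Only class 1 may overflow, with $B_{12}=1$, and $C_1=C_2=C\le1$. Assumption 2 holds with $c=1$. Let $\pi_k$ be the deterministic policy that overflows
$$G_k(x)=\min\{k,\ q_1,\ (N-x_2)\vee0\}$$
patients.

**Theorem 3.** *There are constants $c_0,C_0>0$ and $\kappa_0\in(0,1/2)$ such that the following hold for all large $n$ and all $C\in[0,C_0]$.*

*(a) For every integer $1\le k\le\sqrt n$, the update from $\pi_0$ to $\pi_k$ has $\Delta\le k$ and $|\mathcal N_2|\ge c_0k^2/\sqrt n$.*

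*(b) The batched policy with constant overflow probability $\kappa_0$ costs at least $c_0\sqrt n$ less than the one with probability $1/2$.*

**Comparison with divergence bounds.** The distributions $\pi_k(\cdot|s)$ and $\pi_0(\cdot|s)$ are singular on a set of states that is the same for all $k\ge1$, and they agree elsewhere. Their statewise $f$-divergences, including total variation, Hellinger and Kullback–Leibler, thus do not depend on $k$. Any bound on $|\mathcal N_2|$ that sees the new policy only through these divergences must cover $k=\sqrt n$. It is therefore at least $c_0\sqrt n$ for $k=1$ as well, where (3) gives $K/\sqrt n$.

**Comparison of trust regions.** By Corollary 2, realizing the gain in (b) takes $\Omega(n^{1/4})$ batched updates that respect a fixed system-level ratio limit. Now move the overflow probability from $1/2$ to $\kappa_0$ in $T$ equal steps. Each step has $\delta\le1/(2T\kappa_0)$, so the errors in (4) total at most $K\sqrt n/(4T\kappa_0^2)$. A number of steps independent of $n$ thus realizes the gain and certifies at least half of it.

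## 6. Conclusion

The accuracy of the PPO surrogate for overflow management is governed by the number of patients moved relative to arrival noise. This gives a sharp second-order guarantee that is uniform in ward size and includes deterministic rules.

Several limitations remain. The constants depend on $J$ and $m$ and are not suited to numerical calibration. As in SDS, the advantage function is exact. Theorem 2 excludes overloaded wards, which occur in the twenty-pool experiment of SDS. For those systems, Assumption 1 must be checked for the current policy.

## References

Arapostathis A, Hmedi H, Pang G (2021) On uniform exponential ergodicity of Markovian multiclass many-server queues in the Halfin–Whitt regime. *Math. Oper. Res.* 46.

Dai JG, Gluzman M (2021) Refined policy improvement bounds for MDPs. arXiv:2107.08068.

Dai JG, Gluzman M (2022) Queueing network controls via deep reinforcement learning. *Stochastic Systems* 12.

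Dai JG, Shi P (2017) A two-time-scale approach to time-varying queues in hospital inpatient flow management. *Oper. Res.* 65.

Dai JG, Shi P (2019) Inpatient overflow: An approximate dynamic programming approach. *M&SOM* 21.

Dai JG, Wu M, Zhang Z (2025) Optimal batched scheduling of stochastic processing networks using atomic action decomposition. arXiv:2510.06033.

Feng J, Gluzman M, Dai JG (2021) Scalable deep reinforcement learning for ride-hailing. *IEEE Control Systems Letters* 5.

Gamarnik D, Stolyar AL (2012) Multiclass multiserver queueing system in the Halfin–Whitt heavy traffic regime: Asymptotics of the stationary distribution. *Queueing Systems* 71.

Gupta A, Mahajan A (2026) Operator-theoretic foundations and policy gradient methods for general MDPs with unbounded costs. arXiv:2603.17875.

Hairer M, Mattingly JC (2011) Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

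Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14.

Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Oper. Res.* 29.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Kartashov NV (1996) *Strong Stable Markov Chains*. VSP.

Pirotta M, Restelli M, Bascetta L (2015) Policy gradient in Lipschitz Markov decision processes. *Machine Learning* 100.

Saleh E, Ghaffari S, Bretl T, West M (2022) Truly deterministic policy optimization. *NeurIPS*.

Schulman J, Levine S, Abbeel P, Jordan M, Moritz P (2015) Trust region policy optimization. *ICML*.

Sun J, Dai JG, Shi P (2024) Inpatient overflow management with proximal policy optimization. arXiv:2410.13767.

Wang D, Zhang Q, Ying L (2026) Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186.

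Wang K, Kallus N, Sun W (2024) The central role of the loss function in reinforcement learning. arXiv:2409.12799.

Zhang Y, Ross KW (2021) On-policy deep reinforcement learning for the average-reward criterion. *ICML*.

## Appendix A. Proof of Theorem 1

Here $K$ depends only on $J,m,b,L$ and may change from line to line. By Jensen's inequality, $PV^k(s,f)\le LV(s)^k$ for $1\le k\le6$.

### A.1 Smoothing by Arrivals

**Lemma 1.** *Let $p=p(\cdot|s,f)$ and $p'=p(\cdot|s,f')$. For $k=1,2,3$,*
$$\sum(\sqrt p-\sqrt{p'})^2V^k\le\frac{K|f-f'|^2}{n}V(s)^k,\qquad \sum|p-p'|V^k\le\frac{K|f-f'|}{\sqrt n}V(s)^k.$$

*Proof.* On probability mass functions on $\mathbb Z^J$, use the translation-invariant metric $D(\sigma,\sigma')=\|\sigma^{1/4}-\sigma'^{1/4}\|_4$. Shifting coordinate $j$ of $\mathbf a$ up by one gives the likelihood ratio $a_j/\lambda$, where $\lambda=\lambda_j^h$. For this shift,
$$D^4=\mathbb E\big((a_j/\lambda)^{1/4}-1\big)^4\le\mathbb E(a_j/\lambda-1)^4=\frac3{\lambda^2}+\frac1{\lambda^3}\le\frac K{n^2}.$$

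Condition on $(\mathbf d,y')$. By (1), the two conditional next-state laws $\sigma,\sigma'$ are translates of the law of $\mathbf a$, at most $2|f-f'|$ unit shifts apart. Hence $D(\sigma,\sigma')\le K|f-f'|/\sqrt n$. Factoring $\sqrt\sigma-\sqrt{\sigma'}$ as a difference of squares and applying Cauchy–Schwarz gives
$$\sum(\sqrt\sigma-\sqrt{\sigma'})^2V^k\le D(\sigma,\sigma')^2\Big(8\sum(\sigma+\sigma')V^{2k}\Big)^{1/2}.$$
Average over $(\mathbf d,y')$. The joint convexity of $(\sqrt u-\sqrt{u'})^2$ and the concavity of the square root give the first inequality.

The second follows from the first by Cauchy–Schwarz, because $\sum(\sqrt p+\sqrt{p'})^2V^k\le4LV(s)^k$. ∎

Averaging over optimal couplings, and using joint convexity again, we obtain
$$\sum_{s'}|P_\theta(s,s')-P_\eta(s,s')|V(s')^k\le\frac{Kd_1(s)}{\sqrt n}V(s)^k, \tag{5}$$
$$\sum_{s'}\Big(\sqrt{P_\theta(s,s')}-\sqrt{P_\eta(s,s')}\Big)^2V(s')\le\frac{Kd_2(s)^2}{n}V(s). \tag{6}$$

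Telescoping $P_\theta^m-P_\eta^m$ and using (5) gives
$$|(P_\theta^m-P_\eta^m)V^3|\le Kn^{-1/2}\big(\sup_sd_1(s)\big)V^3.$$
Under either hypothesis of Theorem 1, both policies therefore satisfy (2) with $b$ replaced by $(1+b)/2$. We make this replacement.

### A.2 Uniform Ergodicity

We use the following form of Harris' theorem (Hairer and Mattingly 2011, Theorems 1.2 and 1.3). Let a Markov kernel $M$ and a function $W\ge1$ satisfy $MW\le bW+L$ with $b<1$. Suppose that $M(s,\cdot)\ge\alpha\sigma$ on $\{W\le R\}$, where $\sigma$ is a probability measure, $\alpha>0$ and $R>2L/(1-b)$. Then $M$ has a unique invariant law $\nu$, and
$$|M^tu-\nu(u)|\le K'\varrho^tW\quad\text{whenever }|u|\le W.$$
The constants $K'$ and $\varrho<1$ depend only on $b,L,R,\alpha$.

**Lemma 2.** *A policy $\pi$ satisfying (2) has a unique stationary law $\nu_\pi=m^{-1}\sum_h\nu_\pi^h$, where $\nu_\pi^h$ is a law on $\mathcal S^h$, and $\nu_\pi(V^3)\le K$. Define $\Pi_\pi u(s)=\nu_\pi^h(u)$ for $s\in\mathcal S^h$. There is $\varrho<1$, depending only on $J,m,b,L$, such that*
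$$|P_\pi^t(u-\Pi_\pi u)|\le K\varrho^tV^k\qquad\text{for }|u|\le V^k,\quad k=1,2. \tag{7}$$

*Proof.* By Jensen's inequality, $P_\pi^mV^k\le b^{k/3}V^k+L$ on $\mathcal S^0$. Set $R=3L/(1-b^{k/3})$ and start from a midnight state with $V^k\le R$.

The next midnight count is $Y+\mathbf a$, where $\mathbf a$ holds the arrivals of the last interval and is independent of $Y$. Assumption 1 gives $\mathbb E|Y+\mathbf a-\bar x|\le K\sqrt n$ and $\mathbb E|\mathbf a-\mathbb E\mathbf a|\le K\sqrt n$. By Markov's inequality, with probability at least $1/2$, $Y$ lies in an integer box of side at most $K\sqrt n$ that does not depend on the starting state. Let $\hat x$ be its upper corner.

Let $a$ be Poisson with mean $\lambda\ge n/L$. For integers $0\le i\le\lambda+2\sqrt\lambda$ and $1\le l\le K\sqrt n$,
$$\frac{\mathbb P(a=i+l)}{\mathbb P(a=i)}\ge\Big(\frac\lambda{i+l}\Big)^l\ge\exp\Big(-\frac{l(2\sqrt\lambda+l)}\lambda\Big).$$
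The right side is bounded below by a positive constant. It follows that
$$P_\pi^m(s,\cdot)\ge K^{-1}\,\mathbb P\Big(\hat x+\mathbf a\in\cdot\,,\ a_j\le\mathbb Ea_j+2\sqrt{\mathbb Ea_j}\text{ for all }j\Big).$$
The constraint on $\mathbf a$ has probability at least $(3/4)^J$ by Chebyshev's inequality. Harris' theorem thus applies to $P_\pi^m$ on $\mathcal S^0$ and gives an invariant law $\nu_\pi^0$.

Iterating (2) and using Fatou's lemma gives $\nu_\pi^0(V^3)\le L/(1-b)$. Put $\nu_\pi^h=\nu_\pi^0P_\pi^h$. For (7), split the $t$ steps into those before the first midnight, a number of whole days, and the rest. The first and last parts each contribute a factor at most $L^m$. Harris' theorem applies to the middle part, since $P_\pi^l(u-\Pi_\pi u)$ has $\nu_\pi^0$-mean zero for every $l$. ∎

Define $Z_\pi u=\sum_{t\ge0}P_\pi^t(u-\Pi_\pi u)$. Then
$$(I-P_\pi)Z_\pi u=u-\Pi_\pi u,\qquad |Z_\pi u|\le KV^k\quad\text{if }|u|\le V^k,\ k=1,2. \tag{8}$$

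We also need a mean-square bound. If $u/V$ is bounded, then
$$\nu_\pi\big((Z_\pi u)^2/V\big)\le K\nu_\pi(u^2/V). \tag{9}$$
To prove it, let $\sigma_t(s,\cdot)=P_\pi^t(s,\cdot)-\nu_\pi^{h+t}$ for $s\in\mathcal S^h$, with epochs taken modulo $m$. By (7) and Cauchy–Schwarz,
$$(\sigma_tu)(s)^2\le K\varrho^tV(s)\sum_{s'}|\sigma_t(s,s')|\frac{u(s')^2}{V(s')}.$$
Since $\sum_s\nu_\pi(s)|\sigma_t(s,s')|\le2\nu_\pi(s')$, we get $\nu_\pi((\sigma_tu)^2/V)\le K\varrho^t\nu_\pi(u^2/V)$. Summing over $t$ by Minkowski's inequality proves (9).

### A.3 Bounding the Two Terms

Call a function of $h$ alone an *epoch function*. Epoch functions are annihilated by $Z_\pi$ and by $P_\theta-P_\eta$. They have the same mean under $\nu_\theta$ and $\nu_\eta$.

By (8), Poisson's equation has a solution $v_\eta$ equal to $Z_\eta g_\eta$ plus an epoch function. Assumption 1 gives $|Z_\eta g_\eta|\le K\sqrt n\,V$. Since $g$ is Lipschitz in $f$, Lemma 1 yields
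$$|A_\eta(s,f)-A_\eta(s,f')|\le K\min\{|f-f'|,\sqrt n\}\,V(s). \tag{10}$$
The bound with $\sqrt n$ follows directly from the bounds on $g-\bar g_h$ and $Z_\eta g_\eta$.

Let $\bar A(s)=\sum_f\pi_\theta(f|s)A_\eta(s,f)$. The advantage has mean zero under $\pi_\eta(\cdot|s)$, so
$$|\bar A|\le K\min\{d_1,\sqrt n\}\,V. \tag{11}$$
Hence $|\mathcal N_1|=|\nu_\eta(\bar A)|\le K\nu_\eta(d_1V)\le K\Delta$.

Stationarity gives $\gamma_\theta-\gamma_\eta=\nu_\theta(\bar A)$. Set $e=Z_\theta\bar A$ and integrate $(I-P_\theta)e=\bar A-\Pi_\theta\bar A$ against $\nu_\eta$. This gives
$$\mathcal N_2=\nu_\eta\big((P_\theta-P_\eta)e\big). \tag{12}$$

**The bound with $\Delta_1$.** By (11) and (8), $|e|\le K\Delta_1V^2$. Then (5) and (12) give
$$|\mathcal N_2|\le\frac{K\Delta_1}{\sqrt n}\nu_\eta(d_1V^2)\le\frac{K\Delta_1^2}{\sqrt n}.$$

**The bound with $\Delta_2$.** By (11) and (8), we also have $|e|\le K\sqrt n\,V$. Put $\chi=\bar A+(P_\theta-P_\eta)e$. By (5) and (11), $|\chi|\le Kd_1V$, and
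$$(I-P_\eta)e=\chi-\Pi_\theta\bar A.$$
Since $\Pi_\eta$ commutes with $P_\eta$, applying $Z_\eta$ shows that $\tilde e:=e-\Pi_\eta e$ equals $Z_\eta\chi$. By (9) and $d_1\le d_2$,
$$\nu_\eta(\tilde e^2/V)\le K\Delta_2^2,\qquad |\tilde e|\le K\sqrt n\,V.$$

We may replace $e$ by $\tilde e$ in (12). Let $z=\sqrt{P_\theta}-\sqrt{P_\eta}$ entrywise, so that $P_\theta-P_\eta=z^2+2z\sqrt{P_\eta}$ entrywise. By (6),
$$H:=\sum_{s,s'}\nu_\eta(s)z(s,s')^2V(s')\le K\Delta_2^2/n.$$
Cauchy–Schwarz and the stationarity of $\nu_\eta$ now give
$$|\mathcal N_2|\le K\sqrt n\,H+2\sqrt{H\,\nu_\eta(\tilde e^2/V)}\le\frac{K\Delta_2^2}{\sqrt n}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

From now on, constants depend only on $J,m,c$. Put $\ell_j=\Lambda_j/n$, and let $\|\cdot\|$ be the norm of the inner product $\langle u,u'\rangle=\sum_j\ell_ju_ju_j'$. Write $u_-=(-u)\vee0$ coordinatewise. Scale the state at epoch $h$ by
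$$\xi_j=\frac{x_j-N_j-\Lambda_j\phi_1^h}{\ell_j\sqrt n},\qquad t_h=-\sqrt n\,\phi_1^h.$$
Then $x_j-N_j=\ell_j\sqrt n\,(\xi_j-t_h)$, so all wards become full at the same level $t_h$.

**Step 1: Overflow balances the scaled state.** Let an action change $\xi$ to $\hat\xi=\xi+o$. Patients are conserved, so $\sum_j\ell_jo_j=0$. Receiving wards end at or below $t_h$, and sending wards end at or above it. For any differentiable convex $\psi$, therefore,
$$\sum_j\ell_j\psi'(\hat\xi_j)o_j=\sum_j\ell_j\big(\psi'(\hat\xi_j)-\psi'(t_h)\big)o_j\le0.$$
Apply this to $\psi(u)=u^2$ and to $\psi(u)=u_-^2$. The latter satisfies $\psi(u)\ge\psi(v)+\psi'(v)(u-v)+(u_--v_-)^2$. We obtain
$$\|\hat\xi\|^2\le\|\xi\|^2-\|o\|^2,\qquad \|\hat\xi_-\|^2\le\|\xi_-\|^2-\|\hat\xi_--\xi_-\|^2. \tag{13}$$

**Step 2: Dynamics over one day.** Start at midnight with $\xi^0=w$, under any policy. Ward $j$ has $N_j-\ell_j\sqrt n\,(w_j)_-$ occupied beds. Define $\zeta^h$ by
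$$\xi^{h+1}=\xi^h+o^h+u^h+\zeta^h,\qquad u_j^h=(F_j^{h+1}-F_j^h)\,\mu_j\,(w_j)_-,$$
where $o^h$ is the effect of the action. The vectors $\zeta^h$ do not depend on the actions. With $\beta_j=(N_j\mu_j-\Lambda_j)/(\ell_j\sqrt n)\in[1/K,K]$,
$$\mathbb E\zeta_j^h=\sqrt n\,\big[(\phi_j^{h+1}-\phi_1^{h+1})-(\phi_j^h-\phi_1^h)\big]-\beta_j(F_j^{h+1}-F_j^h).$$
These means are bounded, and $\zeta^\circ:=\sum_h\zeta^h+\beta$ has mean zero.

Let $R=1+\sum_h\|\zeta^h\|$. Each $\zeta_j^h-\mathbb E\zeta_j^h$ is a centered Poisson variable minus a centered binomial variable, divided by $\ell_j\sqrt n$. Both have means at most $Kn$ before centering. Their moment generating functions show that, for each fixed $t$, $\mathbb Ee^{tR}$ is bounded uniformly in $n$ and $w$.

**Step 3: The negative part contracts.** Split the day into $3m$ steps, which add $o^h$, $u^h$ and $\zeta^h$ in turn. Let $p_0,\dots,p_{3m}$ be the successive negative parts of the scaled state.

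Steps of the first two kinds satisfy
$$\|p_i\|^2\le\|p_{i-1}\|^2-\|p_i-p_{i-1}\|^2,$$
by (13) and by $0\le p_i\le p_{i-1}$, respectively. A step of the third kind has $\|p_i-p_{i-1}\|\le\|\zeta^h\|$. Hence $\|p_i\|\le\|w_-\|+R$ throughout, and a step of the third kind satisfies
$$\|p_i\|^2-\|p_{i-1}\|^2+\|p_i-p_{i-1}\|^2=2\langle p_i,p_i-p_{i-1}\rangle\le2(\|w_-\|+R)\|\zeta^h\|.$$

Coordinate $j$ of the sequence $(p_i)$ has total variation at least $\mu_j(w_j)_-$. Indeed, if it reaches zero, its variation is at least $(w_j)_-$. Otherwise the steps adding $u^h$ contribute exactly $\mu_j(w_j)_-$. By Cauchy–Schwarz,
$$\sum_i\|p_i-p_{i-1}\|^2\ge\frac{c^2}{3m}\|w_-\|^2.$$
Summing over the steps and applying Young's inequality gives
$$\|\xi^m_-\|^2\le\Big(1-\frac{c^2}{6m}\Big)\|w_-\|^2+KR^2. \tag{14}$$

**Step 4: The full norm.** Let $T^h=\sum_{i=h}^{m-1}(u^i+\zeta^i)$, so that $\|T^h\|\le\|w_-\|+R$. Since $\xi^{h+1}+T^{h+1}=\xi^h+o^h+T^h$, (13) gives
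$$\|\xi^{h+1}+T^{h+1}\|^2-\|\xi^h+T^h\|^2\le-\|o^h\|^2+2\langle o^h,T^h\rangle\le\|T^h\|^2.$$
Sum over $h$ and use $\langle w,\sum_hu^h\rangle\le0$ to obtain
$$\|\xi^m\|^2\le\|w\|^2-2\langle w,\beta\rangle+2\langle w,\zeta^\circ\rangle+(m+1)(\|w_-\|+R)^2. \tag{15}$$
Moreover, $-2\langle w,\beta\rangle\le-\|w\|/K+K\|w_-\|$.

Define $Q(\xi)=(\|\xi\|^2+M\|\xi_-\|^2)^{1/2}$. For a large constant $M$, adding $M$ times (14) to (15) absorbs the remaining terms in $\|w_-\|$. Thus, for some constant $c_1>0$,
$$Q(\xi^m)^2\le Q(w)^2-2c_1Q(w)+2\langle w,\zeta^\circ\rangle+KR^2. \tag{16}$$

**Step 5: Exponential drift.** Since $\|\zeta^\circ\|\le KR$, (16) gives $Q(\xi^m)\le Q(w)+KR$. When $Q(w)>0$, concavity of the square root further gives
$$Q(\xi^m)-Q(w)\le X:=\min\Big\{KR,\ -c_1+\frac{\langle w,\zeta^\circ\rangle+KR^2}{Q(w)}\Big\}.$$
We have $|X|\le KR$, and $\mathbb EX\le-c_1/2$ once $Q(w)$ exceeds a constant. For such $w$ and $\alpha\in(0,1]$,
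$$\mathbb Ee^{\alpha X}\le1-\alpha c_1/2+K\alpha^2.$$
Fix $\alpha$ so that the right side is a constant $b_0\in(0,1)$. For the remaining $w$, $\mathbb Ee^{\alpha Q(\xi^m)}\le K$. Under every policy, therefore,
$$\mathbb Ee^{\alpha Q(\xi^m)}\le b_0e^{\alpha Q(w)}+K. \tag{17}$$

**Step 6: The function $V$.** Set $V^6=e^{\alpha Q(\xi)}$ on $\mathcal S^0$. For $h=m-1,\dots,1$, define recursively on $\mathcal S^h$
$$V(s)^6=(1+\|\xi\|)^6+\max_fPV^6(s,f).$$
These values are finite because Poisson variables have all exponential moments. Condition (2) follows from (17) and Jensen's inequality.

The bound $PV^6\le LV^6$ is immediate for $h\ge1$. At midnight, $PV^6(s,f)$ is the expectation of
$$\sum_{h=1}^{m-1}(1+\|\xi^h\|)^6+e^{\alpha Q(\xi^m)}$$
when $f$ is followed by the maximizing actions. By (13), $\|\xi^h\|\le(m+1)\|w\|+R$. Together with (17), this bounds the expectation by $KV(s)^6$.

Finally, $1+\|\xi\|\le KV$ everywhere. Take $\bar x=(N_j)_j$ and $\bar g_h=\sum_jC_j\Lambda_j(\phi_1^h\vee0)$. By (13), both $|f|$ and the deviation of the holding cost from $\bar g_h$ are at most $K\sqrt n\,\|\xi\|$. At midnight, so is $|x-\bar x|$. This verifies Assumption 1. ∎

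## Appendix C. Proofs of Corollaries 1 and 2

If no bed is idle, the only action is $f=0$. Otherwise $\xi_j<t_h$ for some $j$, and so
$$|q|=\sum_i\ell_i\sqrt n\,\big((\xi_i-t_h)\vee0\big)\le K\sqrt n\,\|\xi\|\le K\sqrt n\,V(s). \tag{18}$$
We need only consider states of this second kind.

A batched policy can be run as follows. Each patient independently ranks the options by their first appearance in an i.i.d. sequence drawn from $\kappa(\cdot|s,i)$. In turn, each takes the highest-ranked option still available.

**Lemma 3.** *Changing one patient's ranking changes $f$ by at most $4J+2$ in $\ell_1$ norm.*

*Proof.* Compare a run with the run in which this patient is made to wait. After the patient's turn, the runs differ by at most one occupied bed. A later patient is treated differently only by taking the last bed of that ward in the emptier run. The ward is then full in both runs, and the discrepancy moves to another ward or disappears. This happens at most $J$ times.

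Applying this to both rankings shows that at most $2J+1$ patients are treated differently. Each contributes at most 2 to the norm. ∎

*Proof of Corollary 1.* The first claim follows from $|g-\bar g_h|\le L\sqrt n\,V$ and Lemma 2.

The probability of a ranking is a product of at most $J$ conditional choice probabilities. Under $\kappa_\theta$, each is at least $e^{-2\delta}$ times its value under $\kappa_\eta$. A patient's two rankings can thus be coupled to differ with probability at most $2J\delta$. Lemma 3 and (18) give $d_1\le K\delta\sqrt n\,V$, so $\Delta\le K\delta\sqrt n$. Now apply (3). ∎

*Proof of Corollary 2.* By the Efron–Stein inequality, a function of $M$ independent variables that changes by at most $D$ when one variable changes has variance at most $MD^2/2$. Let $\bar f_\eta$ be the mean action at $s$. Lemma 3 and (18) give
$$\mathbb E_{\pi_\eta}|f-\bar f_\eta|\le K\sqrt{|q|}\le Kn^{1/4}V(s). \tag{19}$$
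By (10), $\mathbb E_{\pi_\eta}|A_\eta(s,f)|\le Kn^{1/4}V(s)^2$. The integrand of $\mathcal L(\theta)$ is at least $A_\eta-\epsilon|A_\eta|$, and $A_\eta$ has mean zero. This proves the first claim.

For the second, (19) also holds for $\pi_\theta$, and $\sum_f\min\{\pi_\theta,\pi_\eta\}\ge1-\epsilon$. Sum the inequality
$$|\bar f_\theta-\bar f_\eta|\le|f-\bar f_\theta|+|f-\bar f_\eta|$$
with weights $\min\{\pi_\theta,\pi_\eta\}$. This gives $|\bar f_\theta-\bar f_\eta|\le Kn^{1/4}V/(1-\epsilon)$. An independent coupling and (19) give a bound of the same form for $d_1$. The claim follows from $\gamma_\theta-\gamma_\eta=\nu_\theta(\bar A)$, (11) and Lemma 2. ∎

## Appendix D. Proof of Theorem 3

In this system,
$$x_1'=q_1-f+a_1,\qquad x_2'=q_2+f+a_2.$$
Let
$$\mathcal B=\{x:\ \sqrt n\le x_1-N\le2\sqrt n,\ \ \sqrt n\le N-x_2\le2\sqrt n\}.$$
By Theorem 2 and Lemma 2, every policy has $\nu_\pi(|q|)\le K\sqrt n$. In stationarity, therefore, $x'-\mathbf a\in[0,2K\sqrt n]^2$ with probability at least $1/2$. The central limit theorem for $\mathbf a$ then gives a constant $c_2>0$ such that
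$$\nu_\pi(\mathcal B)\ge c_2\quad\text{for all policies and all large }n. \tag{20}$$

**Part (a).** Clearly $\Delta\le k$. Suppose first that $C=0$. Then $\pi_0$ has zero cost, so $\bar A=G_k$. Since $P_0^tG_k\to\nu_0(G_k)$ boundedly,
$$-\mathcal N_2=\nu_0(G_k)-\nu_k(G_k)=\sum_{t\ge0}\nu_k\big((P_0-P_k)P_0^tG_k\big). \tag{21}$$
The function $G_k$ is nondecreasing in $x_1$ and nonincreasing in $x_2$, and $P_0$ preserves this property. For any such function $u$, we have $(P_0-P_k)u\ge0$. So every integrand in (21) is nonnegative, and it suffices to bound the term $t=0$ on $\mathcal B$.

On $\mathcal B$, we have $q_2=0$ and $\pi_k$ overflows $k$ patients. For $1\le i\le k$, consider the event
$$q_1+a_1=N+i,\qquad a_2\le n-\sqrt n.$$
On this event, the next value of $G_k$ is $i$ under $\pi_0$ and $0$ under $\pi_k$. The required value of $a_1$ is within $\sqrt n$ of $n$. By Stirling's formula and the central limit theorem, the event has probability at least $c_3/\sqrt n$ for a constant $c_3>0$. These events are disjoint, so (20) gives
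$$-\mathcal N_2\ge\frac{c_2c_3}{\sqrt n}\sum_{i=1}^ki\ge\frac{c_2c_3k^2}{2\sqrt n}.$$

The remainder is linear in the cost function. By (3), holding costs contribute at most $CKk^2/\sqrt n$ in absolute value. Taking $C_0$ small proves (a).

**Part (b).** With overflow probability $1/2$, the expected number of overflows on $\mathcal B$ is at least $\sqrt n/2$. By (20), the average cost is at least $c_2\sqrt n/2$. With overflow probability $\kappa_0$, the average cost is at most $(\kappa_0+C)K\sqrt n$. Choosing $\kappa_0$ and $C_0$ with $(\kappa_0+C_0)K\le c_2/4$ proves (b). ∎
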